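\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\thit}{t_{\mathrm{hit}}}

\title{Optimal stopping time on discounted semi-Markov processes with an unknown kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} We consider optimal stopping at the jump epochs of a denumerable semi-Markov process with discount rate $\beta$ and unknown kernel. The costs are nonnegative, the cost rate is at most $\beta M$, and the expected discounted number of distinct states visited has a known bound. Let $G_j$ be the expected discounted number of visits to $j$ starting from $j$. We show that a hitting time which is $\eps$-optimal with high probability can be found from an expected $G_j(M/\eps)^2$ observed sojourns at each state $j$, up to logarithmic factors. With $n$ states and failure probability $\alpha$, the expected total number of observations and operations is $O\big((\sum_jG_j)(M/\eps)^2\log(n/\alpha)\big)$. For small $\eps$ this order is minimax optimal. The bounds for general decision processes have $nH$ in place of $\sum_jG_j$, where $H$ is the effective horizon. If the embedded chain is finite and irreducible, with maximal mean hitting time $\thit$, one observed path of $O\big((H+\thit)(M/\eps)^2\log(n/\alpha)\big)$ jumps is enough. A maintenance system illustrates the gain.

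\section{Introduction}

Optimal stopping of semi-Markov processes (SMPs) models the decision to retire a system whose sojourn times need not be exponential. The Markov theory is presented in Shiryaev \cite{S78}, and general results for SMPs go back to Boshuizen \& Gouweleeuw \cite{BG93}. Chen, Guo \& Liao \cite{CGL} treated discounted stopping at jump epochs under a uniform regularity condition. They proved that value iteration converges to the value function and that a hitting time is optimal. When both costs are bounded, they obtained an $\eps$-optimal hitting time after an explicit number of iterations \cite[Theorems 4.2, 4.3 and 4.5]{CGL}. That number grows with the effective horizon $H$, the maximal expected discounted number of jumps. Moreover, every iteration uses the whole kernel, which must be known exactly.

It is natural to ask how much information about the kernel this conclusion really needs. Let $M$ be the scale of the value function. With $n$ states and constant sojourn times, the problem is a discounted Markov decision process. The results of Azar, Munos \& Kappen \cite{AMK} and Li, Wei, Chi \& Chen \cite{LWCC} then give $nH(M/\eps)^2$ observed transitions, up to logarithms, and this is optimal for general decision processes. Learning to stop from one path was studied by Tsitsiklis \& Van Roy \cite{TVR}. The single-path bounds of Li et al.\ \cite{LWCGC} for general decision processes contain the product of $H$ and the inverse of the least stationary probability.

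Other results avoid the dependence on $n$. Chen \& Goldberg \cite{CG} estimate one stopping value at a cost exponential in a power of $1/\eps$. Beck et al.\ \cite{BJKK} obtain a cost polynomial in $1/\eps$, with an exponent depending on the discount factor. For a sequence of \emph{independent} rewards, Jin, Kesselheim, Ma \& Singla \cite{JKMS} showed that $O(\eps^{-2})$ samples of each reward suffice, however long the sequence is. We find the corresponding law for processes with dependence and recurrence: the data needed at a state are governed by the returns to that state.

Write $G$ for the discounted Green matrix of the embedded chain and $G_j=G(j,j)$. We assume throughout that the cost rate is bounded, while the terminal cost may be unbounded. Our contributions are the following.

(1). On a denumerable space, we replace the regularity condition of \cite{CGL} by a weaker bound on the number of distinct states visited. With high probability we obtain a hitting time that is $\eps$-optimal from all initial states. The scheme uses an expected $G_j(M/\eps)^2$ observations at state $j$, up to logarithms, and it does not need to know $G_j$ (Theorem \ref{main}).

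(2). With $n$ states, the expected number of observations and operations is $O(\tr G\,(M/\eps)^2\log(n/\alpha))$, where $\alpha$ is the failure probability (Theorem \ref{finite}). One always has $\max\{n,H\}\le\tr G\le nH$, and Section 6 gives a model where the gain over $nH$ is of order $n$.

(3). For a finite irreducible embedded chain, one path of $O((H+\thit)(M/\eps)^2\log(n/\alpha))$ jumps suffices (Theorem \ref{finite}). No restarts are needed, and the horizon and the hitting time enter as a sum.

(4). For $\eps\le M/32$, the bounds in (2) and (3) are minimax optimal up to absolute constants, logarithm included. Also, for \emph{every} kernel, with one extra state and suitable costs, a scheme that is correct in general must observe $j$ a number of times proportional to $G_j$ (Theorem \ref{lower}).

These guarantees are probabilistic. Their dependence on $\eps$ is the one forced by sampling, whereas value iteration with a known kernel depends only logarithmically on $\eps$.

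The proof draws on two earlier ideas. The first is the stack construction of Diaconis \& Fulton \cite{DF} and Wilson \cite{W96}, whose mean running time is the trace of the Green matrix (see Marchal \cite{M00}). Pilavc{\i} et al.\ \cite{PABT} used it to solve linear problems on graphs. The second is to run a multiplicative update at every state, as in Even-Dar, Kakade \& Mansour \cite{EKM}. Our update has the product form of Cesa-Bianchi, Mansour \& Stoltz \cite{CMS}; see Dong \cite{D26} for a mirror descent flow on switching intensities. The new step is Proposition \ref{key}. It shows that one walk per state and per iteration is enough, however strongly the walks are correlated, and that the number of iterations is only logarithmic in the number of states visited.

Section 2 describes the model. Section 3 constructs the coupled walks. Section 4 gives the algorithm and the $\eps$-optimal stopping times. Section 5 contains the lower bounds, and Section 6 treats a maintenance system.

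\section{The optimal stopping time model}

Let $S$ be finite or denumerable, and let $Q(t,j|i)$ be a semi-Markov kernel on $S$ with $Q(0,j|i)=0$. Denote by $X_l$ the state after $l$ jumps, by $S_l$ the $l$-th jump epoch ($S_0=0$), and by $X(t)$ the state at time $t$. A stopping time $\tau$ takes values in $\{0,1,\dots,\infty\}$ and refers to the filtration of $(S_l,X_l)$. Given $\beta>0$, a cost rate $c\ge0$ and a terminal cost $g\ge0$, put
\[
V^\tau(i)=\EE_i\Big[\int_0^{S_\tau}e^{-\beta t}c(X(t))\,dt+e^{-\beta S_\tau}g(X_\tau)\one_{\{\tau<\infty\}}\Big],\qquad V^*=\inf_\tau V^\tau .
\]
We call $\tau$ \emph{$\eps$-optimal} if $V^\tau(i)\le V^*(i)+\eps$ for all $i$. For $B\subset S$ let $\tau_B=\inf\{l\ge0:X_l\in B\}$.

An \emph{observation at $j$} is an independent pair $(T,J)$, consisting of a sojourn time and a next state, with law $Q(\cdot,\cdot|j)$. A sampling scheme knows $S,\beta,c,g$ and the two constants of Assumption \ref{A} below. It learns about $Q$ only through observations. In operation counts, real arithmetic, exponentials, uniform random numbers and observations have unit cost. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the supremum norm or the induced matrix norm.

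Define
\[
K(i,j)=\int_0^\infty e^{-\beta t}Q(dt,j|i),\qquad G=\sum_{l\ge0}K^l,\qquad G_j=G(j,j),\qquad H=\sup_i\sum_jG(i,j).
\]
Thus $K$ is the transition matrix of the embedded chain when a sojourn of length $T$ is survived with probability $e^{-\beta T}$. Let $h(i,j)$ be the probability that this killed chain, started at $i$, ever visits $j$. Then $h(j,j)=1$ and
\begin{equation}\label{green}
G(i,j)=h(i,j)G_j,\qquad 1\le G_j\le\frac1{1-K\one(j)}<\infty .
\end{equation}

\begin{ass}\label{A}
There are constants $M>0$ and $\rho\ge1$ such that $c(i)\le\beta M$ and $\sum_jh(i,j)\le\rho$ for all $i\in S$.
\end{ass}

With $n$ states one can take $\rho=n$. The condition of \cite{CGL} is $\sum_jQ(\delta,j|i)\le1-\epsilon$ for all $i$. It gives $H\le[\epsilon(1-e^{-\beta\delta})]^{-1}$, and any upper bound on $H$ can serve as $\rho$. The converse fails: if each $j\in\{1,2,\dots\}$ jumps to itself after time $1/j$, then $\rho=1$ works and $H=\infty$.

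Under Assumption \ref{A} the killed chain visits finitely many states, each finitely often. Hence $K^l\one(i)=\EE_ie^{-\beta S_l}\to0$, and $S_l\to\infty$ almost surely. Except in the statements of the theorems and in Section 6, we divide the costs by $M$ and take $M=1$.

\begin{defn}
A \emph{killed model} is a triple $(K,f,g)$, where $K$ is substochastic with $K^l\one\to0$ pointwise, $0\le f\le1$ and $g\ge0$. One pays $g(j)$ on stopping at $j$ and $f(j)$ on being killed at $j$. We put $r=(1-K\one)f$ and define $G$, $G_j$, $h$ from $K$ as above. The killed model of the SMP has $f=c/\beta$.
\end{defn}

The next lemma collects standard facts in the form we need.

\begin{lem}\label{basic}
\begin{itemize}
\item[(a).] In a killed model, the equation $V=\min\{g,r+KV\}$ has a solution with $0\le V\le1$. The function $\nu=r+KV-V$ is nonnegative, vanishes where $V<g$, and satisfies $G_j\nu(j)\le1$.
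\item[(b).] Let $V'$ be a bounded solution for the same $K$ and real functions $f',g'$ with $\|f-f'\|,\|g-g'\|\le a$. Then $\|V-V'\|\le a$. In particular, the bounded solution is unique.
\item[(c).] For the SMP under Assumption \ref{A}, $V=V^*$. Given $\hat V:S\to\mathbb R$, let
\begin{equation}\label{set}
\hat B=\big\{j:\ g(j)\le\min\{1,\hat V(j)+\eps/3\}\big\},\qquad E=\{j:|\hat V(j)-V^*(j)|>\eps/3\}.
\end{equation}
Then $V^{\tau_{\hat B}}(i)-V^*(i)\le2\eps/3+\sum_{j\in E}h(i,j)$ for all $i$.
\end{itemize}
\end{lem}

\begin{proof}
(a). Started from $0$, the iteration $u\mapsto\min\{g,r+Ku\}$ increases and stays below $1$. Its limit is a solution. Moreover,
\[
\sum_{l<N}K^l\nu=\sum_{l<N}K^lr+K^NV-V\le\sum_{l<N}K^l(\one-K\one)+K^N\one=\one ,
\]
so $G_j\nu(j)\le G\nu(j)\le1$.

(b). We have $|V-V'|\le\max\{a,(1-K\one)a+K|V-V'|\}$. So the bounded function $u=(|V-V'|-a)^+$ satisfies $u\le Ku$. Hence $u\le K^lu\to0$.

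(c). Given the history up to $S_l$, the expected cost of the next sojourn is $e^{-\beta S_l}r(X_l)$. Apply optional stopping at $\tau\wedge N$ to the martingale $e^{-\beta S_l}V(X_l)+\sum_{k<l}e^{-\beta S_k}(r-\nu)(X_k)$, and let $N\to\infty$. This gives
\[
V^\tau(i)=V(i)+\EE_i\Big[\sum_{l<\tau}e^{-\beta S_l}\nu(X_l)+e^{-\beta S_\tau}(g-V)(X_\tau)\one_{\{\tau<\infty\}}\Big].
\]
The expectation is nonnegative, and it vanishes for the hitting time of $S^*=\{g=V\}$. So $V=V^*$.

Now take $\tau=\tau_{\hat B}$. Outside $E$, we have $\nu=0$ off $\hat B$ and $g-V\le2\eps/3$ on $\hat B$. A state $j\in E\setminus\hat B$ contributes at most $G(i,j)\nu(j)\le h(i,j)$. A state $j\in E\cap\hat B$ contributes at most $h(i,j)$, because $g(j)\le1$.
\end{proof}

\section{The coupled walks}

In this section we generate one walk from every initial state, using on average at most $G_j$ observations at $j$ for all these walks together.

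Fix a killed model and put $\bar g=\min\{g,1\}$. Let $\lambda:S\to[0,\infty)$ be given; we call its values the \emph{odds} of stopping. A \emph{card} at $j$ is drawn as follows. With probability $\lambda(j)/(1+\lambda(j))$ it says ``end and pay $\bar g(j)$''. Otherwise it says ``go to $j'$'' with probability $K(j,j')$, and ``end and pay $f(j)$'' with the remaining probability. For the SMP, a card needs at most one observation $(T,J)$ and a coin of bias $e^{-\beta T}$.

\begin{defn}
In a \emph{round with odds $\lambda$}, each state receives a fresh infinite stack of independent cards. The \emph{walk from $x$} starts at $x$ and, on its $l$-th visit to a state, obeys the $l$-th card of that state. All walks use the same stacks, and each walk starts from the top of every stack. Denote by $Y(x)$ the payment of the walk from $x$, and by $d(j)$ the number of cards that the walk from $j$ reads at $j$.
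\end{defn}

A card is generated only when it is first read. Almost surely all the walks end. The variable $d(j)$ is geometric on $\{1,2,\dots\}$. Its mean is at most $G_j$, with equality if $\lambda\equiv0$. The following lemma is a form of Wilson's cycle-popping argument \cite{W96}.

\begin{lem}\label{stacks}
Almost surely, no walk reads more than $d(j)$ cards at $j$. If $S$ is finite, all the $Y(j)$ and $d(j)$ can be computed in $O(\sum_jd(j))$ operations, reading $d(j)$ cards at each $j$.
\end{lem}

\begin{proof}
A finitely supported $u:S\to\{0,1,\dots\}$ selects the top $u(v)$ cards at each state $v$. Call card number $u(v)+1$ the \emph{$u$-next} card at $v$. Call $u$ \emph{balanced} if, for every $v$, exactly $u(v)$ selected cards point to $v$. Summing over $v$ shows that a balanced $u$ selects no end card. We claim:
\begin{quote}
$(*)$ If $u$ is balanced and the $u$-next cards lead from $v$ to an end card, then $w(v)\le u(v)$ for every balanced $w$.
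\end{quote}
At most $(u\wedge w)(x)$ of the cards selected by $u\wedge w$ point to any state $x$. None of them is an end card, so summation forces equality, and $u\wedge w$ is balanced. Therefore, among the cards selected by $w$ but not by $u$, as many point to $x$ as lie at $x$. Suppose $w(v)>u(v)$. Then the $u$-next card at $v$ is one of these cards, so $w>u$ also holds at the state to which it points. Repeating this, we find that $w$ selects an end card. This contradiction proves $(*)$.

Erase the loops of a walk as they close. By induction on the number of steps, the erased cards form a balanced $u$, and the other cards read are the $u$-next cards along the loop-erased path. Let $u_j$ be the balanced function obtained from the complete walk from $j$. Then $d(j)=u_j(j)+1$, and $(*)$ applies to $u_j$ at every state of the loop-erased path. When any walk arrives at $j$, all the cards that it has read at $j$ are erased. By $(*)$ there are at most $d(j)-1$ of them. This proves the first assertion.

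For finite $S$, maintain a balanced $w$, initially $0$, and a set of finished states, initially empty. From an unfinished state follow the $w$-next cards. Whenever a cycle closes, add it to $w$ and remove it from the current path. On reaching an end card or a finished state, declare the path finished and label it with the resulting payment. By $(*)$, $w(j)\le d(j)-1$ throughout, so the procedure ends within the stated cost.

At the end, the $w$-next cards lead from every state to an end card. Applying $(*)$ in both directions gives $w=u_j$ on the loop-erased path from $j$. Hence $d(j)=w(j)+1$ and the label of $j$ is $Y(j)$.
\end{proof}

Let $U^\lambda(j)=\EE Y(j)$ in a round with odds $\lambda$. Put
\[
G^\lambda=\sum_{l\ge0}(D_\lambda K)^lD_\lambda,\qquad D_\lambda=\operatorname{diag}\big(1/(1+\lambda)\big).
\]
Then $G^\lambda\le G$ entrywise. Also $G^\lambda\lambda\le1$, since this is the probability that the walk ends by stopping.

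\begin{lem}\label{compare}
For all odds $\lambda$ we have $U^\lambda\ge V$. Let $\theta>0$ and $\mu=\nu/\theta$. Then $U^\mu\le V+\theta$, and at every $i$ with $G^\mu\lambda(i)<\infty$,
\begin{equation}\label{diff}
U^\lambda(i)-U^\mu(i)=G^\mu\big[(\mu-\lambda)(U^\lambda-\bar g)\big](i).
\end{equation}
\end{lem}

\begin{proof}
Suppose that $u$ is bounded and $(1+\lambda)u-Ku=\psi$. Iterating and using $K^l\one\to0$ gives $u(i)=G^\lambda\psi(i)$, provided that $\psi\ge0$ or $G^\lambda|\psi|(i)<\infty$.

Conditioning on the first card gives $(1+\lambda)U^\lambda=\lambda\bar g+r+KU^\lambda$. Hence
\[
U^\lambda-V=G^\lambda[\nu+\lambda(\bar g-V)]\ge0.
\]
Since $\bar g=V$ wherever $\mu>0$, we get $U^\mu-V=\theta G^\mu\mu\le\theta$. Finally, $u=U^\lambda-U^\mu$ satisfies $(1+\mu)u-Ku=(\mu-\lambda)(U^\lambda-\bar g)$, which gives (\ref{diff}).
\end{proof}

We shall also use two tail bounds. If $\Sigma$ is a sum of $m$ independent geometric variables on $\{1,2,\dots\}$ with mean $\gamma$, then
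\begin{equation}\label{tail}
\PP(\Sigma<m\gamma/2)\le e^{-m/8},\qquad\PP(\Sigma>3m\gamma)\le e^{-m/8}.
\end{equation}
They follow from Chernoff's bounds, since $\PP(\Sigma\le x)=\PP(\mathrm{Bin}(\lfloor x\rfloor,1/\gamma)\ge m)$. The second remains true if each summand, given the preceding ones, is stochastically dominated by such a geometric variable.

\section{The iterative algorithm and $\eps$-optimal stopping times}

The algorithm has parameters $0<\theta\le1/100$ and $0<\alpha\le1/4$. Put $\eta=\theta/4$ and
\[
N=\Big\lceil C_0\,\theta^{-2}\log\frac{\rho}{\theta\alpha}\Big\rceil,
\]
where $C_0$ is a sufficiently large absolute constant.

\medskip
\noindent{\bf Step 1 (Initialization).} Run two rounds with odds $0$, obtaining $d$ and $d'$. Set $\lambda_0(j)=1/(d(j)+d'(j)-1)$.

\smallskip
\noindent{\bf Step 2 (Iteration).} For $k=0,\dots,N-1$, run one round with odds $\lambda_k$, obtaining payments $Y_k$. Set
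\[
\lambda_{k+1}(j)=\lambda_k(j)\big[1+\eta\big(Y_k(j)-\bar g(j)-\theta\big)\big].
\]

\noindent{\bf Step 3 (Estimation).} Repeat the following $\lceil8\log(3/\alpha)\rceil$ times independently: choose $k$ uniformly from $\{0,\dots,N-1\}$, run $\lceil2/\theta^2\rceil$ rounds with odds $\lambda_k$, and average the payments at each state. Let $\hat V(j)$ be a median of the averages at $j$.

\medskip
If $S$ is infinite, each $\hat V(j)$ almost surely depends on finitely many cards, and so it can be evaluated on demand. In that case we bound only the number of observations, and not the running time.

\begin{prop}\label{key}
In any killed model, the algorithm uses at most $C\theta^{-2}\log(\rho/(\theta\alpha))$ rounds. For every $i$ with $\sum_jh(i,j)\le\rho$,
\[
\PP\big(|\hat V(i)-V(i)|>33\theta\big)\le\alpha .
\]
\end{prop}

\begin{proof}
The number of rounds is clear. Fix $i$, and let $\mu=\nu/\theta$ and $A=32$. Write $\langle\psi\rangle=G^\mu\psi(i)$, so that $\langle\mu\rangle\le1$. Put
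\[
U_k=U^{\lambda_k},\qquad e_k=U_k(i)-V(i)\ge0,\qquad
\Phi_k=A\log\big(A+\langle\lambda_k\rangle\big)+\Big\langle\mu\log\frac{\mu}{\lambda_k}\Big\rangle ,
\]
with $0\log0=0$. We use $\Phi_k$ to show that $e_k$ is small for most $k$.

\emph{Size of the potential.} With $p=1/G_j$, we have $\PP(d(j)+d'(j)-1=l)=lp^2(1-p)^{l-1}$ for $l\ge1$. Hence $\EE\lambda_0(j)=1/G_j$, which is Haldane's identity \cite{H45}, and $\EE[1/\lambda_0(j)]\le2G_j$. By (\ref{green}) and the bound $G_j\mu(j)\le1/\theta$,
\[
\EE\langle\lambda_0\rangle\le\rho,\qquad\EE\langle\mu^2/\lambda_0\rangle\le2/\theta .
\]
So, outside an event of probability $\alpha/3$,
\begin{equation}\label{start}
\langle\lambda_0\rangle\le6\rho/\alpha,\qquad\langle\mu^2/\lambda_0\rangle\le12/(\theta\alpha).
\end{equation}
Condition on a $\lambda_0$ satisfying (\ref{start}).

The function $a_k=Y_k-\bar g-\theta$ satisfies $|a_k|\le2$, so $|\log(\lambda_{k+1}/\lambda_k)|\le\theta$. Also $\mu|\log(\mu/\lambda)|\le\lambda+\mu^2/\lambda$. Therefore all the series below converge absolutely, and
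\begin{equation}\label{incr}
|\Phi_{k+1}-\Phi_k|\le(A+1)\theta .
\end{equation}
For positive $\psi$, Jensen's inequality gives
\[
\langle\mu\log\psi\rangle\le\langle\mu\log(1+\psi)\rangle\le\log(1+\langle\mu\psi\rangle).
\]
Take $\psi=\lambda_k/\mu$, and then $\psi=\mu/\lambda_0$, on the set $\{\mu>0\}$. We obtain
\begin{equation}\label{size}
\Phi_k\ge0\quad\text{for all }k,\qquad\Phi_0\le C\log\frac{\rho}{\theta\alpha}.
\end{equation}

\emph{Drift of the potential.} Let $w_k=A/(A+\langle\lambda_k\rangle)\in(0,1]$, so that $w_k\langle\lambda_k\rangle=A(1-w_k)$. Use concavity of the logarithm in the first term of $\Phi_k$. In the second term use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $\eta^2a_k^2\le\eta\theta$. This gives
\[
\Phi_{k+1}-\Phi_k\le\eta\big[w_k\langle\lambda_ka_k\rangle-\langle\mu a_k\rangle+\theta\big].
\]
The right side is affine in $Y_k$. Its conditional mean is therefore unaffected by the dependence between walks from different states.

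Let $\EE_k$ denote expectation given the earlier rounds, so that $\EE_ka_k=U_k-\bar g-\theta$. Put $Z_k=\langle\mu(U_k-\bar g)\rangle$. Then $Z_k\ge0$, because $U_k\ge V=\bar g$ on $\{\mu>0\}$. By Lemma \ref{compare},
\[
\langle\lambda_k(U_k-\bar g)\rangle=Z_k-U_k(i)+U^\mu(i)\le Z_k-e_k+\theta .
\]
Consequently
\begin{align}
\eta^{-1}\EE_k[\Phi_{k+1}-\Phi_k]
&\le w_k(Z_k-e_k+\theta)-\theta w_k\langle\lambda_k\rangle-Z_k+2\theta\notag\\
&\le3\theta-w_ke_k-(1-w_k)A\theta\notag\\
&\le3\theta-\min\{e_k,A\theta\}.\label{drift}
\end{align}

\emph{Concentration.} By (\ref{incr}) and the Azuma--Hoeffding inequality, outside an event of probability $\alpha/3$,
\[
\Phi_N-\Phi_0-\sum_{k<N}\EE_k[\Phi_{k+1}-\Phi_k]\le(A+1)\theta\sqrt{2N\log(3/\alpha)} .
\]
Combine this with (\ref{size}) and (\ref{drift}), and divide by $\eta\theta N$. If $C_0$ is large enough,
\[
\frac1N\sum_{k<N}\min\Big\{\frac{e_k}\theta,A\Big\}
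\le3+\frac{4\Phi_0}{\theta^2N}+4(A+1)\sqrt{\frac{2\log(3/\alpha)}{\theta^2N}}\le4 .
\]
Thus at most $N/8$ indices $k$ have $e_k>32\theta$.

Condition on such an outcome of Step 2. By Chebyshev's inequality, an average in Step 3 differs from the corresponding $U_k(i)$ by more than $\theta$ with probability at most $1/8$. Hence the averages lie in $[V(i)-\theta,V(i)+33\theta]$ independently, each with probability at least $3/4$. By Hoeffding's inequality their median lies outside this interval with probability at most $\alpha/3$. Adding the three exceptional probabilities completes the proof.
\end{proof}

We can now state the main result for denumerable SMPs.

\begin{thm}\label{main}
Suppose that Assumption \ref{A} holds, and number the states $1,2,\dots$. Let $0<\eps\le M$ and $0<\alpha\le1/4$.
\begin{itemize}
\item[(a).] There is a sampling scheme producing $\hat V$ and $\hat B$ such that, with probability at least $1-\alpha$, $\|\hat V-V^*\|\le\eps$ and $\tau_{\hat B}$ is $\eps$-optimal. The expected number of observations at each state $j$ is at most
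\[
C\,G_j\Big(\frac M\eps\Big)^2\log(2j)\,\log\frac{j\rho M}{\eps\alpha}.
\]
If $g-V^*>\eps$ outside $S^*=\{g=V^*\}$, then on the same event $\hat B=S^*$ and $\tau_{\hat B}$ is optimal.
\item[(b).] There is a sampling scheme producing $\hat B$ such that $\PP(V^{\tau_{\hat B}}(i)>V^*(i)+\eps)\le\alpha$ for each $i$. The expected number of observations at each state $j$ is at most
\[
C\,G_j\Big(\frac M\eps\Big)^2\log\frac{\rho M}{\eps\alpha}.
\]
\end{itemize}
\end{thm}

\begin{proof}
In both parts $\hat B$ is defined by (\ref{set}). By Lemma \ref{stacks}, a round uses on average at most $G_j$ observations at $j$, whatever its odds are.

(a). Let $F_0=\varnothing$ and $F_s=\{j\in S:j\le2^{2^s}\}$ for $s\ge1$. We define $\hat V$ in stages. At stage $s$ it is already defined on $F_{s-1}$, with values in $[0,1]$. Modify the killed model by setting
\[
K(j,\cdot)=0,\qquad f(j)=g(j)=\hat V(j)\qquad(j\in F_{s-1}).
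\]
This does not increase $G$ or $h$, and no further observations are needed in $F_{s-1}$. If we had used $V^*$ in place of $\hat V$, then $V^*$ would solve the modified equation. By Lemma \ref{basic}(b), the modified value function is therefore within $\max_{F_{s-1}}|\hat V-V^*|$ of $V^*$.

Run the algorithm on the modified model with $\theta=\eps/(200s^2)$ and failure parameter $\alpha2^{-s}2^{-2^s}$. Keep its output on $F_s\setminus F_{s-1}$. Apply Proposition \ref{key} conditionally at each stage and take a union bound. With probability at least $1-\alpha$,
\[
\|\hat V-V^*\|\le\sum_{s\ge1}\frac{33\eps}{200s^2}\le\frac\eps3 .
\]
On this event $\tau_{\hat B}$ is $\eps$-optimal by Lemma \ref{basic}(c). Moreover $S^*\subset\hat B\subset\{g-V^*\le2\eps/3\}$, which gives the last assertion.

Stage $s$ has at most $Cs^4\eps^{-2}(2^s+\log(\rho/(\eps\alpha)))$ rounds. State $j$ is observed only up to the first stage $s_j$ with $j\in F_{s_j}$, and $2^{s_j}\le2\log_2(2j)$. Summing over $s\le s_j$ and using $s_j^5\le C2^{s_j}$ gives the bound.

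(b). Run the algorithm once, with $\theta=\eps/100$ and failure parameter $\alpha\eps/(3\rho)$. The set $E$ in (\ref{set}) then satisfies $\EE\sum_{j\in E}h(i,j)\le\alpha\eps/3$. Markov's inequality and Lemma \ref{basic}(c) finish the proof.
\end{proof}

For $n$ states we want to remove $\eps$ from the logarithm. This matters only when $\eps$ is very small compared with $1/n$. In that range we can use the empirical kernel, provided that the rounds choose the sample sizes.

\begin{lem}\label{small}
Let $|S|=n$, $0<\theta\le1/(2n^2)$, $0<\alpha\le1/4$ and $m=\lceil C_1\theta^{-2}\log(n/\alpha)\rceil$, where $C_1$ is a large absolute constant. Run $m$ rounds with odds $0$, and let $N_j$ be the sum of the values $d(j)$. From $N_j$ further observations at each $j$, one can compute in $O(\sum_jN_j+n^4)$ operations a function $\hat V$ with $\PP(\|\hat V-V^*\|>4\theta)\le\alpha$.
\end{lem}

\begin{proof}
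By (\ref{tail}), $N_j\ge mG_j/2$ for all $j$, except with probability $ne^{-m/8}$. Condition on such values. Turn the further observations into cards with odds $0$. Let $\hat K$ be their empirical transition matrix, and put $\hat r=(1-\hat K\one)f$. Regard $h$ as a matrix, so that $G=h\Delta$ with $\Delta=\operatorname{diag}(G_j)$. Set
\[
\xi=\hat r+\hat KV^*-r-KV^*,\qquad F=\Delta(\hat K-K)h .
\]

A submartingale $W$ with values in $[0,1]$ satisfies
\[
\sum_l\EE\operatorname{Var}(W_{l+1}\mid\mathcal F_l)\le\sum_l\EE(W_{l+1}^2-W_l^2)\le1 .
\]
The same variance bound holds for a supermartingale, by considering $1-W$. Along the killed chain, $V^*$ gives a submartingale if it is frozen at $f(j)$ upon killing at $j$. Each $h(\cdot,j')$ gives a supermartingale if it is frozen at $0$. In each case, the variance $\sigma^2(j)$ of one step from $j$ therefore satisfies $G\sigma^2\le1$.

Since $G(i,j)/N_j\le2/m$, every entry of $G\xi$, $\Delta\xi$ and $F$ is a sum of independent centered terms bounded by $2/m$, with total variance at most $2/m$. By Bernstein's inequality, all these entries have modulus at most $\theta$, except with probability $6n^2e^{-m\theta^2/6}$. For large $C_1$ the two exceptional probabilities add up to at most $\alpha$.

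On the remaining event $\|F\|\le n\theta\le1/2$. The identity $\Delta(I-\hat K)h=I-F$ shows that $I-\hat K$ is invertible, so $\hat K^l\to0$ by the Perron--Frobenius theorem. It also shows that $\varphi=(I-\hat K)^{-1}\xi$ satisfies
\[
\varphi=G\xi+hF(I-F)^{-1}\Delta\xi,\qquad\|\varphi\|\le\theta+2n^2\theta^2\le2\theta .
\]
Let $\hat V$ be the value function of $(\hat K,f,g)$. Since $\hat r+\hat K(V^*+\varphi)=r+KV^*+\varphi$, the function $V^*+\varphi$ solves the equation for $(\hat K,f,g+\varphi)$. Lemma \ref{basic}(b) gives $\|\hat V-V^*\|\le4\theta$.

To compute $\hat V$, use policy iteration. Start with $B=S$, compute the empirical cost $u$ of stopping on $B$, and delete from $B$ the states where $\hat r+\hat Ku<g$. The costs decrease, so this inequality persists at deleted states. When no state is deleted, $u=\hat V$. This takes at most $n+1$ linear solves. If $I-\hat K$ is singular, output $0$.
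\end{proof}

For an irreducible embedded chain, put $\thit=\max_{i,j}\EE_i\min\{l\ge1:X_l=j\}$.

\begin{thm}\label{finite}
Let $|S|=n$, $c\le\beta M$, $0<\eps\le M$ and $0<\alpha\le1/4$.
\begin{itemize}
\item[(a).] There is a sampling scheme producing $\hat V$ and $\hat B$ such that, with probability at least $1-\alpha$, $\|\hat V-V^*\|\le\eps$ and $\tau_{\hat B}$ is $\eps$-optimal. Its expected number of observations and operations is at most
\[
C\,\tr G\,\Big(\frac M\eps\Big)^2\log\frac n\alpha .
\]
\item[(b).] If the embedded chain is irreducible, outputs with the same guarantee can be computed from a single path, with any initial state, of
\[
\Big\lceil C\,(H+\thit)\Big(\frac M\eps\Big)^2\log\frac n\alpha\Big\rceil
\]
jumps.
\end{itemize}
\end{thm}

\begin{proof}
(a). If $\eps\ge n^{-2}$, use Proposition \ref{key} with $\rho=n$, $\theta=\eps/100$ and failure parameter $\alpha/n$. Otherwise use Lemma \ref{small} with $\theta=\eps/12$, and note that $n^4\le\eps^{-2}$. In both cases there are at most $C\eps^{-2}\log(n/\alpha)$ rounds, and $\|\hat V-V^*\|\le\eps/3$ with probability at least $1-\alpha$. Now apply Lemmas \ref{basic}(c) and \ref{stacks}.

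(b). Construct the SMP from independent lists of observations, one list for each state, by using the next entry at each visit. By recurrence the infinite path reveals every entry. So we may run the scheme of (a), with $\alpha/2$ in place of $\alpha$, on these lists. It remains to bound the length of path that reveals the entries it requests.

Let $m=\lceil C\eps^{-2}\log(n/\alpha)\rceil$ bound the number of rounds, with $C$ so large that $3ne^{-m/8}\le\alpha/2$. Fix $j$. The scheme requests at most twice the sum of the values $d(j)$. By (\ref{tail}) this is at most $6mG_j$, except with probability $e^{-m/8}$.

Now mark the jumps of the path independently, marking a jump of duration $T$ with probability $1-e^{-\beta T}$. After the first visit to $j$, cut the path into blocks. A block runs until a marked jump is completed, and then until the chain is at $j$. The numbers of departures from $j$ in the blocks are independent and geometric with mean $G_j$. By (\ref{tail}), $12m$ blocks contain at least $6mG_j$ departures, except with probability $e^{-m/8}$.

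The initial segment and these blocks consist of $24m+1$ waiting periods, each for a mark or for the state $j$. From any state, each period lasts on average at most $a=H+\thit$ jumps. By Markov's inequality and the Markov property, its length in units of $\lceil2a\rceil$ jumps is conditionally dominated by a geometric variable of mean $2$. By (\ref{tail}) the total length is at most $6(24m+1)\lceil2a\rceil$, except with probability $e^{-m/8}$. A union bound over $j$ completes the proof.
\end{proof}

\section{Lower bounds}

Call a scheme \emph{correct} on a family of kernels if, for each of them, it stops almost surely and returns a set $B$ such that $\tau_B$ is $\eps$-optimal with probability at least $1-\alpha$. The scheme may choose its observations adaptively.

\begin{thm}\label{lower}
There is an absolute constant $c_0>0$ such that the following statements hold for $0<\eps\le M/32$ and $0<\alpha\le1/4$, with suitable costs satisfying $c\le\beta M$ and $g\le M$.
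\begin{itemize}
\item[(a).] Let $n\ge3$ and $t\ge2n$. A scheme that is correct on the $n$-state kernels with $\tr G\le t$ uses, for one of them, an expected number of observations at least $c_0t(M/\eps)^2\log(n/\alpha)$.
\item[(b).] Let $n\ge3$ and $t\ge16n$. Suppose that a scheme sees one path of $L$ jumps and is correct, for every initial state, on the irreducible $n$-state kernels with $H+\thit\le t$. Then $L\ge c_0t(M/\eps)^2\log(n/\alpha)$.
\item[(c).] Let $Q$ be any kernel on a finite set $S$, and add one isolated absorbing state. A scheme that is correct on all kernels on the enlarged space uses, under $Q$, an expected number of observations at each $j\in S$ of at least $c_0G_j(M/\eps)\log(1/\alpha)$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that two kernels differ only in row $j$, and let $\kappa$ be the relative entropy of the first row with respect to the second. Let $N_j$ be the number of observations at $j$. For an event $\mathcal A$ determined by the output, the chain rule and the data-processing inequality give
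\begin{equation}\label{info}
\kappa\,\EE N_j\ge\PP(\mathcal A)\log\frac1{\PP'(\mathcal A)}-\log2 ;
\end{equation}
see \cite[Lemma 1]{KCG}. The same holds for one path, with $N_j$ the number of departures from $j$.

(a) and (b). Take states $a,b,1,\dots,n'$, where $n'=n-2$, and parameters $p,u\in(0,1]$. For a sign vector $s\in\{-1,1\}^{n'}$ put $q_j=1/2+8s_j\eps\in[1/4,3/4]$. All sojourn times are deterministic, and the model is given by the table.
\[
\begin{array}{c|c|c|c|l}
\text{state}&e^{-\beta T}&c&g&\text{next state}\\\hline
a&1/2&0&0&\text{each $j$ with probability $u/n'$, otherwise $a$}\\
b&1/2&\beta&1/2&a\\
j&1/(1+p)&0&1/8&\text{$j,\ b,\ a$ with probabilities $1-p,\ pq_j,\ p(1-q_j)$}
\end{array}
\]
Here $V^*(a)=0$ and $V^*(b)=1/2$. The expected discount factor at the exit from $j$ is $1/2$. So a hitting time that does not stop at $j$ costs at least $q_j/4=1/8+2s_j\eps$ from $j$, and this cost is attainable. An $\eps$-optimal set must therefore contain $j$ exactly when $s_j=1$. Thus a correct scheme yields an estimate $\hat s$ with $\PP_s(\hat s=s)\ge1-\alpha$ for every $s$.

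Let $s^j$ be $s$ with its $j$-th sign reversed. The relative entropy between the two versions of row $j$ is at most $p(16\eps)^2/(3/16)\le1400p\eps^2$. For each $s$ we have $\sum_j\PP_s(\hat s=s^j)\le\alpha$. Hence the average of $\PP_{s^j}(\hat s=s)$ over all pairs $(s,j)$ is at most $\alpha/n'$. Averaging (\ref{info}) and applying Jensen's inequality gives
\begin{equation}\label{avg}
1400p\eps^2\operatorname*{avg}_{s,j}\EE_sN_j\ge\frac34\log\frac{n'}\alpha-\log2\ge\frac14\log\frac{n'}\alpha\ge\frac18\log\frac n\alpha .
\end{equation}

For (a), take $u=1$ and $p=2n/t$. By (\ref{green}), every diagonal entry of $G$ is at most $2/p$, so $\tr G\le t$. Since $n'\ge n/3$, the claim follows from (\ref{avg}).

For (b), take $p=1$ and $u=16n'/t$, and start the path at $a$. The chain is irreducible and $H=2$. It reaches $a$ within two jumps from any other state. An excursion from $a$ has at most three jumps, and it visits any given state with probability at least $u/(4n')$. Hence $H+\thit\le4+12n'/u\le t$. Also $\EE_sN_j\le Lu/n'=16L/t$, so (\ref{avg}) gives the claim.

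(c). Call the extra state $b$. Put $c(b)=\beta$ and $g(b)=1$, and put $c=0$ and $g=2\eps$ on $S$. Under $Q$ we have $V^*=0$ on $S$, so an $\eps$-optimal set is disjoint from $S$.

Fix $j\in S$ and let $p=16\eps/G_j\le1/2$. Change row $j$ so that, with probability $p$, the process goes to $b$ after time $\beta^{-1}\log2$, and otherwise it moves as before. Under this kernel, hitting a set disjoint from $S$ costs
\[
\frac{p/2}{1-(1-p)(1-1/G_j)}\ge\frac{pG_j}{2(1+pG_j)}>3\eps
\]
from $j$, whereas stopping at once costs $2\eps$. So such a set is no longer $\eps$-optimal. Apply (\ref{info}) with $\mathcal A=\{B\cap S=\varnothing\}$ and $\kappa=-\log(1-p)\le32\eps/G_j$. Its right side is at least $\frac14\log(1/\alpha)$, which proves the claim.
\end{proof}

\section{An application to a maintenance system}

We close with a system for which the bounds can be evaluated without knowing the sojourn laws.

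\begin{exm}
A machine has wear levels $1,\dots,n$. From a level $j<n$ it moves to $j+1$ with probability at least $2/3$. Otherwise it stays at $j$ or improves by one level. These probabilities and the sojourn laws at the levels below $n$ are unknown. Running the machine costs $c(j)\le\beta M$ per unit time, and retiring it costs $g(j)\ge0$.

Suppose first that level $n$ is a permanent failure, represented by an absorbing state with sojourn time $1/\beta$. Comparison with a biased random walk shows that the machine never returns to a level $j<n$ with probability at least $\frac23\cdot\frac12$. Thus $G_j\le3$ for $j<n$, and $G_n\le2$. By Theorem \ref{finite}(a), an $\eps$-optimal retirement rule is found with probability at least $1-\alpha$ from an expected
\[
O\big(n(M/\eps)^2\log(n/\alpha)\big)
\]
observations and operations, uniformly in $\beta$ and in the sojourn laws. If the sojourn times below level $n$ are at most $1/(\beta n)$, then $H\ge\sum_{l<n}e^{-l/n}\ge n/e$. In that case $nH\ge n^2/e$, while $\tr G\le3n$.

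Suppose instead that a failed machine is overhauled, so that level $n$ leads to level $1$ after an arbitrary sojourn time. Below level $n$ the drift is at least $1/3$ per jump, and no level is skipped on the way up. Hence the chain is irreducible and $\thit\le6n$. By Theorem \ref{finite}(b), the service record of a single machine over
\[
O\big((H+n)(M/\eps)^2\log(n/\alpha)\big)
\]
transitions determines, with probability at least $1-\alpha$, a rule that is $\eps$-optimal from every wear level.
\end{exm}

\end{document}
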